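# The Counting Power of Path Neural Networks: Limits at Every Fixed Path Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Path Neural Networks (PathNNs) update each node from the paths that start there. They can distinguish graphs that the Weisfeiler-Leman algorithm cannot, and one might expect any fixed substructure to become countable once the paths are long enough. We show that this is not so. We say that a variant counts a pattern if one fixed maximum path length suffices on all graphs, with any number of layers, each of which sees all lengths up to that maximum. The strongest variant uses all simple paths and distance encodings. We prove that it counts the copies of a 2-connected pattern with at least 25 edges if and only if the pattern is a fan, that is, a cycle whose chords all meet at one node. It counts 4-cliques. Yet for every path length and every $r\ge5$, it confuses a graph containing an $r$-clique with a graph containing no 5-clique. It also fails to count closed walks of any given length $N\ge9$. For the three variants without distance encodings, we find all countable 2-connected subgraphs and all countable homomorphism numbers of connected patterns. In particular, none of them counts 5-cycles.

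## 1 Introduction

Standard message passing graph neural networks (GNNs) are bounded by the 1-dimensional Weisfeiler-Leman algorithm (1-WL), and cannot even count triangles. Michel et al. (2023) proposed to aggregate over paths instead of neighbors. Their PathNNs use a single shortest path per pair of nodes ($\mathcal{SP}$), all shortest paths ($\mathcal{SP}^+$), or all simple paths ($\mathcal{AP}$), up to a length $K$. In their experiments, the last variant also receives the distance of each path node from the source. We denote this model by $\mathcal{AP}^d$. With $K=4$, it separates many strongly regular graphs.

The theory of Michel et al. places PathNNs above 1-WL, but does not say how far above. Substructure counts give a concrete way to ask this. Graziani et al. (2024) showed that, with distance information, every cycle can be counted once $K$ is large enough. Long paths also carry information about other patterns, because a walk can fail to be simple in complicated ways. For example, $\mathcal{AP}^d$ recovers the number of 4-cliques from the ways in which paths fail to extend. The question is which patterns can be extracted as $K$ grows.

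In this paper, we answer this question for all but finitely many 2-connected patterns. The contributions are as follows.

- Among 2-connected patterns with at least 25 edges, $\mathcal{AP}^d$ counts exactly the fans.
- The clique threshold of $\mathcal{AP}^d$ is exactly four. At no fixed $K$ can it always tell clique number 4 from an arbitrarily large clique number.
- $\mathcal{AP}^d$ does not count closed walks of length $N$ for any $N\ge9$.
- Without distances, the countable 2-connected subgraphs are: none for $\mathcal{SP}$ (under arbitrary tie-breaking), triangles for $\mathcal{SP}^+$, and triangles and 4-cycles for $\mathcal{AP}$.

In every negative result the pattern is fixed, $K$ is arbitrary, and the two confused graphs depend on $K$.

## 2 Related Work

**Path-based GNNs.** The closest work is that of Graziani et al. (2024). Their PATH-WL refinement formalizes aggregation over simple paths with distance information. They prove that it counts cycles and is incomparable with higher-order WL. Our observation that fans can be counted is a direct extension of their cycle result. To our knowledge, no matching upper bound has been published.

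Paolino et al. (2024) aggregate over paths between two neighbors of a node. They state that their $r$-loopy test counts homomorphisms from all cacti with cycles of length at most $r+2$. Since $\mathcal{AP}^d$ with $K=r+1$ refines that test, Theorem 3.5 is incompatible with this statement for $r\ge7$.

**Substructure counting.** Chen et al. (2020) used counting to measure the power of GNNs, and Arvind et al. (2020) studied the subgraph counts determined by WL. The WL hierarchy is characterized by homomorphism counts (Dvořák, 2010; Dell et al., 2018). Zhang et al. (2024) extended this to several GNN families, using Fürer graphs as counterexamples. Our counterexamples are of a different kind: the effect of a pattern on the path counts is cancelled by other patterns.

**Self-avoiding walks.** The series identity in Lemma 3.7 is a matrix version of the free product formula of Gilch and Müller (2015). The quantity $\mathbf 1^\top P^{-1}\mathbf 1$ in it has the form of the magnitude of Leinster (2019). Lemma 3.9 adapts the lace expansion (Brydges and Spencer, 1985) and the cluster method (Goulden and Jackson, 1979). The main new steps are the removal of distance information in Lemma 3.8 and the independence result in Proposition 3.11.

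## 3 Counting with Path Neural Networks

We first fix notation and state the results, and then describe how the graph pairs are built. Proofs are given in Appendices A and B.

### 3.1 Notation

Input graphs and patterns are finite, simple and undirected, with constant node features. We write $|G|$ for the number of nodes. The numbers of (not necessarily induced) copies, injective homomorphisms and homomorphisms of $F$ in $G$ are $\mathrm{sub}(F,G)$, $\mathrm{inj}(F,G)$ and $\hom(F,G)$.

A *block* is a single edge $K_2$ or a 2-connected graph. The blocks of a graph are its maximal subgraphs of this kind. A *fan* is a cycle together with any number of chords, possibly none, that share an endpoint. The graph $\theta(a,b,\dots)$ consists of two nodes joined by internally disjoint paths of lengths $a,b,\dots$.

### 3.2 Theoretical Framework

**Definition 3.1.** Fix a variant and a length $K$. All nodes start with the same color. In each layer, the new color of $v$ encodes its old color and the multiset of color sequences along the variant's paths of length at most $K$ from $v$. For $\mathcal{AP}^d$, each entry of a sequence also records the distance from $v$. Two graphs are *$K$-equivalent* if their color multisets agree after every layer. The variant *counts* a graph parameter if, for some $K$, the parameter agrees on all $K$-equivalent pairs. For $\mathcal{SP}$, this must hold however the shortest paths are selected.

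The architecture of Michel et al. has $K$ layers and uses length $k$ in layer $k$. Definition 3.1 is more generous, so our negative results apply to that architecture for all weights and widths. Positive results refer to Definition 3.1.

**Proposition 3.2.** *$\mathcal{AP}^d$ counts $\mathrm{sub}(F,\cdot)$ when $F$ is a fan or $K_4$.*

Thus the model can count a pattern that is never displayed on a single annotated path. The main theorem shows that this happens for only finitely many 2-connected patterns.

**Theorem 3.3.** *Let $F$ be a 2-connected graph that is not a fan. Suppose that $F$ has at least 25 edges, or has at least 10 edges and minimum degree at least 3. For every $K$, there are connected Cayley graphs $G,H$ that are $K$-equivalent for $\mathcal{AP}^d$ and satisfy $\mathrm{sub}(F,G)\ne\mathrm{sub}(F,H)$.*

For cliques, even detection fails, and by an arbitrary margin.

**Theorem 3.4.** *For every $K$ and every $r\ge5$, there are connected Cayley graphs $G,H$ that are $K$-equivalent for $\mathcal{AP}^d$, such that $G$ contains $K_r$ and $H$ contains no $K_5$.*

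By Proposition 3.2, $K_5$ cannot be replaced by $K_4$. The next result shows that counting all cycles does not suffice to count closed walks.

**Theorem 3.5.** *For every $N\ge9$, $\mathcal{AP}^d$ does not count $\hom(C_N,\cdot)$.*

Without distances, the classification has no exceptional cases.

**Theorem 3.6.** *Let $q=1,3,4$ for $\mathcal{SP},\mathcal{SP}^+,\mathcal{AP}$, respectively.*

1. *For connected $F$, the variant counts $\hom(F,\cdot)$ if and only if every block of $F$ has at most $q$ edges.*
2. *For a block $F$, it counts $\mathrm{sub}(F,\cdot)$ if and only if $F$ has at most $q$ edges.*
3. *For every block $F$ with at least 5 edges and every $K$, there are two connected Cayley graphs, $K$-equivalent for $\mathcal{AP}$, of which exactly one contains $F$.*

*The length $K=4$ suffices for all the positive statements.*

Hence the distance encoding is necessary for detecting rings of size five or more. Longer paths cannot replace it.

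### 3.3 Construction of the Graph Pairs

In a vertex-transitive graph all nodes keep the same color, so only the numbers of paths matter. We will prescribe subgraph counts in such graphs and express the path counts through linear forms in them.

Fix $K$. Throughout, $R$ exceeds $2K$ and the order of every pattern under discussion. Graph parameters are extended linearly to multisets and formal combinations of graphs.

**Path series.** Let $x_{-1},x_0,x_1$ be noncommuting variables. Give a simple path $v_0\dots v_\ell$ the weight
$$\prod_{i=1}^{\ell}x_{d(v_0,v_i)-d(v_0,v_{i-1})}.$$
For a connected graph $X$, let $P_X[u,v]$ be the total weight of the simple paths from $u$ to $v$. Define the formal power series
$$\rho(X)=|X|-\mathbf 1^\top P_X^{-1}\mathbf 1 .$$
For a vertex-transitive graph $G$, let $S(G)$ be the total weight of the simple paths from one node. We write $\equiv$ for equality up to degree $K$. Two vertex-transitive graphs of the same order with $S(G)\equiv S(H)$ are $K$-equivalent for $\mathcal{AP}^d$.

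**Lemma 3.7.** *Let $\mathcal X,\mathcal X'$ be finite nonempty multisets of connected graphs with at least two nodes. After adding the same number of copies of $K_2$ to both (none if $\mathcal X=\mathcal X'$), there are connected Cayley graphs $G,H$ of the same order $n$ such that*
$$\mathrm{sub}(Q,G)=n\,\mathrm{sub}(Q,\mathcal X)\quad\text{for all blocks } Q \text{ with } |Q|\le R,\qquad S(G)^{-1}\equiv1-\rho(\mathcal X),$$
*and likewise for $H$ and $\mathcal X'$.*

We call $(G,H)$ a *realization* of $\mathcal X-\mathcal X'$.

A *profile* is a finitely supported rational vector $s=(s_Q)$ indexed by blocks. The matrix $\mathrm{sub}(Q,X)$ is unitriangular when blocks are ordered by their number of edges. So there is a rational combination $Z$ of blocks with $\mathrm{sub}(Q,Z)=s_Q$ for all blocks $Q$. It involves only subgraphs of blocks in the support of $s$. A realization of $s$ is a realization of a positive multiple of $Z$ with integer coefficients.

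**Removing distances.** Define $\bar\rho$ and $\bar S$ in the same way as $\rho$ and $S$, but with $\min(d,2)$ in place of $d$. For a connected vertex-transitive $Y$, all row sums of the corresponding matrix equal $\bar S(Y)$. Therefore
$$\bar\rho(Y)=|Y|\,\bigl(1-\bar S(Y)^{-1}\bigr).\tag{1}$$

**Lemma 3.8.** *For every connected $Y$ there is an integer combination $Y^*$ of connected graphs with $\rho(Y^*)\equiv\bar\rho(Y)$ and $\mathrm{sub}(Q,Y^*)=\mathrm{sub}(Q,Y)$ whenever $|Q|\le R$. If $Y$ is $K_5$-free, so is every graph in $Y^*$.*

**Linearizing path counts.** A *word* is a tuple of integers $g=(g_1,\dots,g_m)$ with $g_1,\dots,g_{m-1}\ge1$ and $g_m\ge0$. Put
$$k=1+g_1+\dots+g_{m-1},\qquad \ell=k+g_m,\qquad |g|=m+g_1+\dots+g_m .$$
A *$g$-walk* is a walk $v_0\dots v_\ell$ in which $v_0,\dots,v_k$ are distinct and $v_0$ is adjacent to $v_i$ at the $m$ times $i=1,\ 1+g_1,\ \dots,\ k$. We call $v_0$ the *apex*, these $m$ edges the *spokes*, and $v_k\dots v_\ell$ the *tail*. The *support* is the union of the walk and the spokes. It has at most $|g|$ edges.

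A *loop* is a pair $a<b$ such that $v_a=v_b$ and $v_a,\dots,v_{b-1}$ are distinct. It *covers* the times strictly between $a$ and $b$. For a $g$-walk $\omega$, let
$$J(\omega)=\sum_A(-1)^{|A|},$$
where $A$ ranges over the sets of loops that cover all of the times $k,\dots,\ell-1$. Let $c_g(X)$ be the sum of $J$ over all $g$-walks in $X$. Let $a_g(Q)$ be the sum over those $g$-walks in $Q$ whose support is all of $Q$.

A word is *essential* if $m\ge3$ and $g_m\ge1$, or if $m=2$ and $g_2\ge2$. Let $\mathbf u(X)$ be the vector that lists:

- the number of edges of $X$;
- the numbers $\mathrm{sub}(Q,X)$ for fans $Q$ with at most $2K$ edges;
- the numbers $c_g(X)$ for essential words with $|g|\le2K$.

**Lemma 3.9.** *We have $c_g(X)=\sum_Qa_g(Q)\,\mathrm{sub}(Q,X)$, where $Q$ ranges over blocks with at most $|g|$ edges. Moreover, there is a polynomial map $\Phi$, with values among truncated series of constant term 1, such that $\bar S(Y)\equiv\Phi(\mathbf u(Y)/|Y|)$ for every connected vertex-transitive $Y$.*

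In particular, $c_g$ and $\mathbf u$ are linear functions of profiles. Together, the three lemmas reduce the problem to linear algebra.

**Lemma 3.10.** *If a profile $s$ satisfies $\mathbf u(s)=0$, then there are connected Cayley graphs $G,H$ that are $K$-equivalent for $\mathcal{AP}^d$, and a constant $\kappa>0$, with $\mathrm{sub}(Q,G)-\mathrm{sub}(Q,H)=\kappa s_Q$ for all blocks with $|Q|\le R$.*

The remaining difficulty is that forms $c_g$ of very long words might combine to isolate a small pattern. The next result excludes this.

**Proposition 3.11.** *Let $\lambda$ be a nonzero rational weighting of the essential words with $|g|=N$. For blocks $Q$ with $N$ edges, put $\Lambda(Q)=\sum_g\lambda(g)a_g(Q)$.*

1. *If $N\ge10$, then $\Lambda(Q)\ne0$ for some non-fan $Q$ that is $K_5$-free and has a node of degree 2.*
2. *If $N\ge25$, then $\Lambda(Q)\neq0$ for at least two non-isomorphic non-fans $Q$.*

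Finally, we relate subgraph counts to homomorphism counts. For a pair $(G,H)$, we write $\Delta$ for the value on $G$ minus the value on $H$.

**Lemma 3.12.** *Let $G,H$ be vertex-transitive of the same order, with $\Delta\mathrm{sub}(Q)=0$ for all blocks with fewer than $N$ edges. Then $\Delta\hom(F)=\Delta\mathrm{inj}(F)=0$ for connected $F$ with fewer than $N$ edges. On blocks with $N$ edges, the vector $\Delta\hom$ is the image of the vector $\Delta\mathrm{sub}$ under an invertible rational linear map that depends only on $N$.*

## 4 Conclusion

We have bounded what PathNNs can count at every fixed path length. With distance encodings, the countable 2-connected subgraphs are the fans and finitely many others. Without them, they are at most triangles and 4-cycles.

Two limitations remain. We have not determined the full list of exceptions with fewer than 25 edges, of which $K_4$ is one. Also, our graphs grow rapidly with $K$, so the results do not address path lengths that grow with the input.

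## A Proofs of the Statements in Section 3.2

### A.1 Proof of Proposition 3.2

An injective homomorphism from a fan is a simple path whose nodes at prescribed positions have distance 1 from the source. The first layer counts these.

For $K_4$, consider the simple paths $(v,a,b,c)$ in which $a,b,c$ are all adjacent to $v$. Such a path has $\deg(c)-2-[a\sim c]$ simple extensions by one edge. With $K=4$, the colors determine the number of these paths, the sum of $\deg(c)$ over them, and their total number of extensions. They therefore determine $\sum[a\sim c]=24\,\mathrm{sub}(K_4,G)$. ∎

### A.2 Proof of Theorem 3.3

Call a profile *$N$-balanced* if it is supported on non-fan blocks with $N$ edges and $\sum_Qa_g(Q)s_Q=0$ for all essential $g$ with $|g|=N$.

We claim that for $N\ge9$, an $N$-balanced profile can be changed on blocks with more than $N$ edges so that $\mathbf u(s)=0$. The coordinates of $\mathbf u(s)$ for edges, for fans and for words with $|g|\le N$ already vanish. Consider $M=N+1,\dots,2K$ in turn. By Proposition 3.11(1), the forms $a_g$ with $g$ essential and $|g|=M$ are linearly independent on the non-fan blocks with $M$ edges. We can therefore choose $s$ on these blocks so that $c_g(s)=0$ for all such $g$. By Lemma 3.9, this does not affect smaller words. The claim follows.

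Let $F$ have $N$ edges. By part 2 of Proposition 3.11 under the first hypothesis, and by part 1 under the second, no $\Lambda$ restricts to the indicator of $F$ on the non-fans. By linear duality, there is an $N$-balanced profile with $s_F\ne0$. Apply the claim and Lemma 3.10. ∎

### A.3 Proof of Theorem 3.4

We first show that $\mathbf u(K_r)$ is spanned by the vectors $\mathbf u(X)$ of $K_5$-free blocks. Put $s_Q=\mathrm{sub}(Q,K_r)$ for $K_5$-free blocks $Q$, and $s_Q=0$ otherwise. Fans and blocks with at most 9 edges are $K_5$-free. So $\mathbf u(s)$ and $\mathbf u(K_r)$ can differ only at words with $|g|\ge10$.

As in A.2, Proposition 3.11(1) lets us correct these coordinates in increasing order of $|g|$, changing $s$ only on $K_5$-free non-fans. Hence $\mathbf u(K_r)$ lies in the span of $\mathbf u(X_1),\dots,\mathbf u(X_j)$ for some $K_5$-free blocks $X_i$.

Let $\psi$ be a linear functional on series truncated at degree $K$ that vanishes on $\rho(X)$ for every connected $K_5$-free $X$. By Lemma 3.8, it also vanishes on $\bar\rho(Y)$ for every connected $K_5$-free $Y$. For positive integers $t_i$, Lemma 3.7 gives a $K_5$-free Cayley graph $Y$ with $\mathbf u(Y)/|Y|=\sum_it_i\mathbf u(X_i)$. By (1) and Lemma 3.9,
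$$\psi\Bigl(1-\Phi\bigl(\textstyle\sum_it_i\mathbf u(X_i)\bigr)^{-1}\Bigr)=0 .$$
The left side is a polynomial in the $t_i$, so it vanishes for all rational $t_i$. Choosing $\sum_it_i\mathbf u(X_i)=\mathbf u(K_r)/r$ gives $\psi(\bar\rho(K_r))=0$. Since $K_r$ has diameter 1, we have $\bar\rho(K_r)=\rho(K_r)$.

This holds for every such $\psi$. Hence $\rho(K_r)\equiv\rho(W)$ for some rational combination $W$ of connected $K_5$-free graphs. Clear denominators in $K_r-W$ and apply Lemma 3.7 to its positive and negative parts. The resulting graphs satisfy $S(G)\equiv S(H)$, the graph $G$ contains $K_r$, and $H$ is $K_5$-free. ∎

### A.4 Proof of Theorem 3.5

Under the hypothesis of Lemma 3.12, write $\Delta\hom(C_N)=\sum_Qh(Q)\,\Delta\mathrm{sub}(Q)$, where $Q$ ranges over blocks with $N$ edges. The system in B.6 that determines $h$ involves only quotients of $C_N$ with $N$ edges. These are Eulerian, so $h$ vanishes on non-Eulerian blocks.

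Let $\Theta=\theta(2,2,2,N-6)$. To compute $h(\Theta)$, let $\Delta\mathrm{sub}$ be supported on $\Theta$. A partition of $V(C_N)$ with quotient $\Theta$ merges two disjoint pairs of nodes. It contributes $\Delta\mathrm{inj}(\Theta)$ directly. Merging just one of the two pairs gives a figure-eight. This has a cut node, so by B.6 its $\Delta\mathrm{inj}$ is minus the sum over its proper quotients. The partition therefore contributes $(1-2)\Delta\mathrm{inj}(\Theta)$ in total. Such partitions exist because $\Theta$ is Eulerian, so $h(\Theta)\ne0$.

Suppose that $h$ agrees with some $\Lambda$ on the non-fans. The test graphs (T1) and (T2) of B.5 are not Eulerian, so $\Lambda$ vanishes on them. As shown there for all $N\ge9$, this forces $\lambda=0$ on words with two spokes. By fact (F3) of B.5, no word with more spokes contributes to $\Lambda(\Theta)$. Thus $\Lambda(\Theta)=0$, a contradiction.

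By duality, some $N$-balanced profile has $\sum_Qh(Q)s_Q\ne0$. Apply the claim in A.2 and Lemma 3.10. ∎

### A.5 Proof of Theorem 3.6

**Positive statements.** Call a node function *visible* if it is determined by the color after some fixed number of layers. Sums and products of visible functions are visible. So is the sum, over the variant's paths of a given length from $v$, of a product of visible functions of the path's nodes.

By induction on the blocks of a rooted pattern, it suffices to treat one edge, triangle or 4-cycle at $v$ with visible weights $f_i$ on its other nodes. Edges are immediate.

Let $T_{12}(v)=\sum f_1(a)f_2(b)$ over the ordered triangles $(v,a,b)$, and define $T_{13}$ and $T_{23}$ similarly. For $\mathcal{SP}^+$, we obtain $T_{12}$ from the sum over all walks $(v,a,b)$ by subtracting the walks with $b=v$ and the shortest paths. For $\mathcal{AP}$, we use the fact that a simple path $(v,a,b)$ has $\deg(b)-1-[b\sim v]$ extensions.

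Likewise, a simple path $(v,a,b,c)$ has $\deg(c)-1-[c\sim a]-[c\sim v]$ extensions. Weight it by $f_1(a)f_2(b)f_3(c)$. The terms $[c\sim a]$ then sum to the visible function
$$\sum_{a\sim v}f_1(a)T_{23}(a)-f_2(v)T_{13}(v)-f_3(v)T_{12}(v).$$
So weighted simple 4-cycles are visible for $\mathcal{AP}$. The remaining closed walks of length 4 have $b=v$ or $a=c$, and are obtained from sums over neighbors.

**Part 3.** Write $b_M=c_{(M-1)}$. By Equation (2) in B.3 with $m=1$, vertex-transitive graphs of the same order that agree on $b_1,\dots,b_K$ are $K$-equivalent for $\mathcal{AP}$.

Here $b_1$ is twice the number of edges, and $b_2=-b_1$. By (F2) in B.5, the coefficient of $C_M$ in $b_M$ is $-2M$. For $M\ge5$, the coefficient of $\theta(1,2,M-3)$ is $12$.

Start from the formal combination $F$ and cancel $b_1,b_3,b_4,\dots,b_K$ in order. For $b_1$, subtract copies of $K_2$. For $b_M$, use the combination whose profile is the indicator of $C_M$, or of $\theta(1,2,M-3)$ if $F=C_M$. These combinations involve only $F$-free graphs. Clear denominators and apply Lemma 3.7 to the positive and negative parts. This proves part 3, and hence part 2 for $\mathcal{AP}$.

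**Part 1 for $\mathcal{AP}$.** Let $N\ge5$ be the largest number of edges in a block of $F$, and consider profiles that vanish on blocks with fewer than $N$ edges. Let $P$ be the path with $N$ edges. By Möbius inversion and B.6, $\Delta\mathrm{inj}(P)$ is a linear form in the numbers $\Delta\hom(B)$, where $B$ ranges over blocks with $N$ edges. A partition with $j$ classes has Möbius sign $(-1)^{N+1-j}$. Hence $C_N$ has a negative coefficient and $\theta(1,2,N-3)$ a positive one.

By Lemma 3.12, we can therefore choose a profile with $\Delta\mathrm{inj}(P)=0$ and $\Delta\hom(B)>0$ for all such $B$. By (2), it has $b_1=\dots=b_N=0$. Cancel the higher $b_M$ with cycles as above, and realize the result after adding $F$ to both multisets. In the product formula of B.6 for $\hom(F,\cdot)$, every factor is positive, no factor is smaller in $G$ than in $H$, and at least one is larger.

**Shortest path variants.** Let $N>q$ be the largest number of edges in a block of $F$. Let $(Y,Y')$ realize a profile supported on blocks with $N$ edges. Add a node adjacent to all others to each graph, obtaining $\hat Y$ and $\hat Y'$.

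The graphs $Y,Y'$ have the same order and degree. If all non-adjacent pairs use the path through the new node, then $\hat Y,\hat Y'$ are equivalent for $\mathcal{SP}$. If $N\ge4$, then $Y,Y'$ also have equally many triangles at each node, and hence equally many shortest paths of length 2. So $\hat Y,\hat Y'$ are equivalent for $\mathcal{SP}^+$.

For part 2, take the indicator profile of $F$. The claim follows from Lemma 3.12 and
$$\mathrm{inj}(F,\hat Y)=\mathrm{inj}(F,Y)+\sum_v\mathrm{inj}(F-v,Y).$$
For part 1, make $\Delta\hom(B)>0$ for all blocks with $N$ edges, and add $F$ to both multisets. We have $\hom(F,\hat Y)=\sum_I\hom(F-I,Y)$, where $I$ ranges over the independent sets of $F$. By the product formula, each term is at least the corresponding term for $Y'$, and the term $I=\emptyset$ is larger. ∎

## B Proofs of the Statements in Section 3.3

### B.1 Proof of Lemma 3.7

Choose a root in each member $X$ of $\mathcal X$. Put $\alpha_{X,x}=1$ when $x$ is the root, and let the other $\alpha_{X,x}$ freely generate a group $\Gamma$. Let $T$ be the connected Cayley graph of $\Gamma$ with edges $\{\gamma\alpha_{X,x},\gamma\alpha_{X,y}\}$ for $\gamma\in\Gamma$ and $xy\in E(X)$.

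For fixed $\gamma$ and $X$, these edges form a copy of $X$. Its nodes span a star in the standard Cayley tree of $\Gamma$, and these stars partition the edges of that tree. So the copies are glued at single nodes in a tree-like way. Each node of $T$ plays each role $(X,x)$ exactly once. Every subgraph that is a block lies within one copy, so each node is in $|Q|\,\mathrm{sub}(Q,\mathcal X)$ copies of a block $Q$.

Let $S=S(T)$. Let $S_{X,x}$ be the weight of the paths from a node that do not begin with an edge of the copy in which that node plays $(X,x)$. A simple path that leaves a copy never returns to it, and distances add at the node where it leaves. Thus, for every $x$,
$$S=\sum_yP_X[x,y]\,S_{X,y}.$$
It follows that $\sum_xS_{X,x}=\mathbf 1^\top P_X^{-1}\mathbf 1\,S$. Sorting the nontrivial paths by their first edge gives
$$S-1=\sum_{X,x}(S-S_{X,x})=\rho(\mathcal X)\,S,$$
so $S^{-1}=1-\rho(\mathcal X)$.

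Free groups are residually finite: every finite subset maps injectively into some finite quotient. Taking this subset large enough gives a finite Cayley graph $G$ with the same balls of radius $R$ as $T$. It satisfies both identities.

If $\mathcal X$ and $\mathcal X'$ have the same rank $\sum_X(|X|-1)$, one quotient serves for both. Otherwise, add $L=2R+2$ copies of $K_2$ to the multiset of smaller rank, and one cycle $C_L$ to the other. The cycle has the same effect on balls of radius $R$ as the $L$ edges, but raises the rank by one less. Repeat until the ranks agree. ∎

### B.2 Proof of Lemma 3.8

Let $Y^{(M)}$ be obtained by adding, for each pair of distinct nodes of $Y$, a set of $M$ new nodes adjacent to exactly that pair. This creates no $K_5$. For $M\ge1$, the distance between old nodes is $\min(d_Y,2)$. The distance between any two distinct nodes depends only on which old nodes they are or which pairs they belong to, and not on $M$.

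We have $\rho(X)=\sum_{j\ge1}(-1)^{j+1}\mathbf 1^\top(P_X-I)^j\mathbf 1$. So a coefficient of degree at most $K$ in $\rho(Y^{(M)})$ is a signed count of walks of length at most $K$ cut into simple paths. Group these walks into orbits under permutations of the new nodes of each pair. Each orbit size is a product of falling factorials of $M$. For $M\ge1$, the coefficient is therefore a polynomial in $M$ of degree at most $K+1$.

The value of this polynomial at $0$ counts only walks on old nodes, weighted according to $\min(d_Y,2)$. This is the corresponding coefficient of $\bar\rho(Y)$. Similarly, $\mathrm{sub}(Q,Y^{(M)})$ is a polynomial of degree at most $R$ with value $\mathrm{sub}(Q,Y)$ at $0$.

Finite differences of order $R+1$ annihilate all these polynomials. Hence we may take
$$Y^*=\sum_{M=1}^{R+1}(-1)^{M+1}\binom{R+1}{M}Y^{(M)}.\qquad∎$$

### B.3 Proof of Lemma 3.9

Suppose that $J(\omega)\ne0$. The path $v_0\dots v_k$ and the spokes form a fan or a single edge, so they lie in one block of the support. Each time $t$ with $k\le t<\ell$ is covered by a loop. So the edges before and after time $t$ coincide or lie on a common cycle. The support is therefore a block, and sorting walks by support gives the first claim.

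Let $Y$ be vertex-transitive. Let $\sigma_i$ be the number of simple paths of length $i$ from a node, and $p_g$ the number of simple $g$-walks from a node. The indicator that a walk is simple equals $\sum_A(-1)^{|A|}$ over all sets $A$ of its loops.

Let $k+j$ be the first time at least $k$ that $A$ does not cover. Then $A$ splits into loops ending by that time and loops starting from that time on. Summing over the latter forces the rest of the walk to be simple. Hence
$$p_g=\sum_{j=0}^{g_m}\frac{c_{(g_1,\dots,g_{m-1},j)}(Y)}{|Y|}\,\sigma_{g_m-j}.\tag{2}$$

Inessential words with $m\ge2$ have $g_m=0$ or are of the form $(g_1,1)$. Their supports with $J\neq0$ are fans. Thus $\mathbf u(Y)$ linearly determines every $c_g(Y)$ with $m\ge2$ and $|g|\le2K$.

Next, count the extensions of simple paths, reversing those whose last node has an earlier neighbor other than its predecessor. For $i\ge1$, this gives
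$$\sigma_{i+1}=(\sigma_1-1)\sigma_i-\sum_{1+g_1+g_2=i}p_{(g_1,g_2)}.$$
By induction and (2), all $\sigma_i$ with $i\le K$ and all $p_g$ with $\ell\le K$ are polynomials in $\mathbf u(Y)/|Y|$.

A coefficient of $\bar S(Y)$ counts the simple paths that are adjacent to their source at exactly a prescribed set of times. By inclusion-exclusion, it is a linear combination of the $p_g$. ∎

### B.4 Proof of Lemma 3.10

A realization $(Y,Y')$ of $s$ has $|Y|=|Y'|$ and $\mathbf u(Y)=\mathbf u(Y')$. By Lemma 3.9 and (1), $\bar\rho(Y)\equiv\bar\rho(Y')$. By Lemmas 3.8 and 3.7, a realization of $Y^*-Y'^*$ has the required properties. ∎

### B.5 Proof of Proposition 3.11

A *tracing* of a 2-connected graph $Q$ with $N$ edges is a $g$-walk with support $Q$, where $|g|=N$ and $g_m\ge1$. It uses every edge exactly once. A *landing* is a step of the tail that arrives at an already visited node. A *branch node* is a node of degree at least 3. Let $\beta(Q)=N-|Q|+1$. We use three facts.

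**(F1)** A tracing with $m$ spokes has $\beta(Q)-m+1$ landings, and its last step is a landing.

This follows by counting nodes, and because $Q$ has no leaf.

**(F2)** With one landing, $J=-1$. With two landings, at times $t<\ell$, we have $J=1$ if $v_t=v_i$ for some $i<k$ and $v_\ell=v_a$ for some $k\le a<t$. Otherwise $J=0$.

Indeed, a single landing must be at some $v_i$ with $i<k$, since $Q$ has no cut node. For two landings, let $i$ and $a$ be the last earlier visits to $v_t$ and $v_\ell$. Time $t$ can be covered only by $(a,\ell)$, and this requires $i<a<t$. If $a<k$, the loop $(i,t)$ is optional and the two terms cancel. If $a\ge k$, that loop is needed to cover time $k$, which requires $i<k$.

**(F3)** The apex of a tracing with $m$ spokes has degree at least $m$ and at least $m-1$ branch neighbors.

Indeed, every spoke after the first ends in a branch node.

We define six families of *test graphs* with $N$ edges. Each test graph has a node of degree 2 and at most two nodes of degree at least 4, so it is $K_5$-free. None is a fan. To check this below, note that a fan has a node of degree $\beta+1$ that meets $\beta-1$ chords and whose deletion leaves a path.

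It suffices to prove that $\lambda=0$ under each of the following hypotheses.

- **(H1)** $N\ge10$, and $\Lambda$ vanishes on all test graphs.
- **(H2)** $N\ge25$, and $\Lambda$ vanishes on all test graphs except at most one, up to isomorphism.

We use induction on the number $m$ of spokes. At stage $m$, tracings with fewer spokes can be ignored. Under (H2), a conclusion is valid whenever it follows from either of two non-isomorphic test graphs.

#### Two spokes

Put $w_j=\lambda(N-2-j,j)$ for $2\le j\le N-3$.

**(T1)** Take $\theta(a,b,c)$ with $a,b,c\ge2$. It has no chord. A tracing is determined by the path used as tail, the direction of the tail, and the direction of the remaining cycle. So $\Lambda=-4(w_a+w_b+w_c)$.

**(T2)** Take cycles of lengths $p$ and $q$ that share one node $y$. Join a node $u\ne y$ of the first to a node $u'\ne y$ of the second by a new path. Require that at most one of the five paths between branch nodes is a single edge.

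By (F3), every tracing with $m\geq2$ has exactly two spokes. If its initial cycle passes through $y$, $u$ and $u'$, then $J=0$ by (F2). Each of the two original cycles gives four tracings with $J=1$. So $\Lambda=4(w_{N-p}+w_{N-q})$.

*Under (H1).* Compare (T1) for $(j,3,N-j-3)$ and $(j+1,2,N-j-3)$. This shows that $w$ is affine on $[2,N-4]$, and then that $w_j=\kappa(3j-N)$ there. The graph (T2) with both cycles split as $2+2$ gives $w_{N-4}=0$, so $\kappa=0$. The splits $1+2$ and $2+2$ then give $w_{N-3}=0$. This paragraph needs only $N\ge9$.

*Under (H2).* For $3\le p\le N-8$, use (T2) with the first cycle split as $1+(p-1)$ and the second as $2+4$ or $3+3$. We get $w_{N-p}+w_{N-6}=0$. Taking $p=6$ first, we conclude that $w_j=0$ for $j\ge8$. For $j\le7$, use $\theta(j,8,N-j-8)$ or $\theta(j,9,N-j-9)$.

#### A test for long tails

**(T3)** Let $m\ge3$ and $g_m=p+q$ with $p,q\ge2$. Take the fan described by $g_1,\dots,g_{m-1}$, with apex $z$ and last node $u$. Add two paths of lengths $p$ and $q$ from $u$ to $z$. Then $\beta=m+1$, and $Q-z$ is a tree with three legs meeting at $u$. In particular, $Q$ is not a fan.

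Consider a tracing with apex $z$, at least $m$ spokes and $J\ne0$. Its first landing is at $z$, because $Q-z$ is acyclic. It has a second landing, because $Q-z$ is not a path, and by (F1) it has no third. The second landing is at $u$, the only node of degree 3 in $Q-z$.

The legs traversed just before and just after the first landing each contain exactly one neighbor of $z$. The original leg contains $m-1\ge2$ neighbors, so these two legs are the added ones. Then $zu$ is a spoke, and (F2) gives $u=v_k$. There are thus two such tracings, both with word $g$.

By (F3), another apex is possible only if $m=3$ and $g_2=1$. Let $x$ be the third branch node. With apex $u$, the tail runs from $x$ through $z$ to $u$, so $J=0$. With apex $x$, the initial cycle uses any one of the three paths between $z$ and $u$, and the tail uses the other two. Therefore
$$\tfrac12\Lambda=\begin{cases}2\lambda(g)+\lambda(g_1,p,q+1)+\lambda(g_1,q,p+1)&\text{if }m=3,\ g_2=1,\\ \lambda(g)&\text{otherwise.}\end{cases}$$
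If $g_m\ge6$, the choices $p=2$ and $p=3$ give non-isomorphic graphs.

#### Three spokes

Put $L=N-3=g_1+g_2+g_3$. The next two families have $\beta=3$. So only tracings with three spokes and one landing matter. The second spoke of such a tracing is a chord.

**(T4)** Join $z$ to $x$ by an edge and by a path of length $p\ge2$. Join $y$ to $u$ by paths of lengths $q\ge2$ and $r\ge1$. Add the edge $zu$ and a path of length $t\ge0$ from $x$ to $y$, where $t\ge1$ if $r=1$.

The only chords are $zx$ and, when $r=1$, the disjoint edge $yu$. The two tracings with apex $z$ have total weight
$$E(p,q)=\lambda(p-1,t+q,r)+\lambda(p-1,t+r,q).$$
By (F3), $x$ or $y$ can be an apex only if $t=1$, and then they are symmetric to $z$ and $u$. So $\Lambda$ is a nonzero multiple of $E(p,q)$ if $r\ge2$, and of $E(p,q)+E(q,p)$ if $r=1$.

**(T5)** Take a subdivision of $K_4$, and write $|xy|$ for the length of the subdivided edge $xy$. Deleting any node leaves a cycle, so this is not a fan. Tracings correspond to ordered triples $(x,z,u)$ of distinct branch nodes with $|xz|=|zu|=1$. If $y$ is the fourth branch node, the word is
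$$(|zy|+|yx|-1,\ |xu|,\ |uy|).$$

*Words with $g_2,g_3\ge2$, under (H1).* If $g_2\ge g_3$, use (T4) with $q=r=g_3$. If $g_2<g_3$, then (T4) with $t=0$ exchanges these two entries. So $\lambda$ vanishes on all such words.

*The same words, under (H2).* For $g_3\ge6$, use (T3). For $g_3\le5$ and $g_2\ge7$, use (T4) with $r=g_3$ and $q\in\{6,7\}$. For $g_3\le5$ and $g_2\le6$, we have $g_1\ge11$. Use (T5) with $|xu|=g_2$, $|uy|=g_3$ and $|yx|\in\{6,7\}$, so that only $xz$ and $zu$ have length 1. In the last two cases, the only other word involved has middle entry at least 2 and last entry at least 6, so its weight is already zero.

*The remaining words.* Put
$$\mu(j)=\lambda(L-1-j,j,1)\quad(2\le j\le L-2),\qquad \nu(j)=\lambda(L-1-j,1,j)\quad(1\le j\le L-2).$$
The condition $\Lambda=0$ on a test graph now takes the following forms.

- (a) $\mu(L-p)+\mu(L-q)=0$ for $p,q\ge2$ with $p+q\le L-1$. This is (T4) with $r=1$.
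- (b) $\mu(p)+\mu(q)=0$ for $p,q\ge2$ with $p+q\le L-2$. This is (T5) with $|xz|=|zu|=|uy|=1$, $|xu|=p$ and $|zy|=q$.
- (c) $\nu(j)=0$ for $j\ge4$. This is (T3).
- (d) Once $\mu=0$ is known, $\nu(p)+\nu(q)+\nu(r)=0$ for positive $p,q,r$ with sum $L$. This is (T5) with an unsubdivided triangle and remaining lengths $p,q,r$. If there is a second such triangle, it is symmetric to the first and contributes the same sum.

Under (H1), we have $L\ge7$. Equation (a) with $q=2$ gives $\mu(L-2)=0$, and then $\mu(j)=0$ for $j\ge3$. Equation (b) gives $\mu(2)=0$. Apply (c), and then (d) to the triples $(1,1,L-2)$, $(1,2,L-3)$ and $(3,3,L-6)$. This gives $\nu=0$.

Under (H2), we have $L\ge22$. Equation (a) with $p=q$ gives $\mu(L-q)=0$ for at least two values $q\in\{2,3,4\}$. Using (a) with these two values gives $\mu(j)=0$ for $j\ge5$. Equation (b) with $q\in\{5,6\}$ then gives $\mu=0$. Equation (c) has two test graphs when $j\ge6$. For $j\le5$, apply (d) to $(j,6,L-j-6)$ or $(j,7,L-j-7)$. This gives $\nu=0$.

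#### Four or more spokes

**(T6)** Call $i$ *admissible* for $g$ if $2\le i\le k-2$ and $i$ is not the time of spoke $m-1$. Let $Q(g,i)$ be the fan of $g$, with apex $z$, together with a new path of length $g_m$ from $v_k$ to $v_i$. It has $\beta=m$ and maximum degree $m$, so it is not a fan. The relevant tracings have $m$ spokes and one landing.

The graph $Q(g,i)-z$ is a cycle with a pendant path of length $i-1$. A tracing with apex $z$ starts at the leaf and goes around the cycle in one of two directions. The two words are $g$ and a word $g^i$, obtained by reflecting the spoke times greater than $i$ through $t\mapsto i+\ell-t$.

By (F3), any other apex must be $v_i$. This requires that $m=4$, that $v_i$ ends the second spoke, and that its two neighbors on the cycle end the last two spokes. In that case, reversing the path $z,v_1,\dots,v_i$ is an automorphism that exchanges the two apexes. So in every case $\Lambda(Q(g,i))$ is a nonzero multiple of
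$$\lambda(g)+\lambda(g^i).$$
Deleting any apex reveals $i$, so different admissible $i$ give non-isomorphic graphs.

*Under (H1).* Let $i$ be $a$ steps after spoke $m-2$, where $0\le a<g_{m-2}$. This time is admissible, and the reflection changes only the last three entries:
$$(g_{m-2},g_{m-1},g_m)\mapsto(a+g_m,\ g_{m-1},\ g_{m-2}-a).$$
If $g_{m-2}\ge g_m$, the choice $a=g_{m-2}-g_m$ gives $g^i=g$, so $\lambda(g)=0$. Otherwise, $a=0$ gives $\lambda(g)=-\lambda(\bar g)=0$, where $\bar g$ is $g$ with $g_{m-2}$ and $g_m$ exchanged.

*Under (H2).* Suppose that $\lambda(g)\ne0$. The previous paragraph uses for $g$ only test graphs whose $m$-spoke words lie in $\{g,\bar g\}$. One of these must be the exceptional graph. That graph determines the pair $\{g,\bar g\}$, so $\lambda$ vanishes on all other words with $m$ spokes.

The exceptional graph has $\beta=m$, so (T3) applies and gives $g_m\le3$. Since $N=k+g_m+m-1$ and $m\le k$, we get $k\ge12$. There are at least $k-4$ admissible times, so at least two of them give non-exceptional graphs. For both, $\lambda(g^i)=-\lambda(g)\neq0$, and hence $g^i=\bar g\ne g$.

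The symmetric difference of the sets of spoke times of $g$ and $\bar g$ is then nonempty and symmetric about $(i+\ell)/2$ for two different values of $i$. This is impossible for a finite set. ∎

### B.6 Proof of Lemma 3.12

For a connected $F$ and a vertex-transitive $G$, the number of rooted homomorphisms does not depend on the image of the root. This gives the product formula
$$\frac{\hom(F,G)}{|G|}=\prod_{B\text{ a block of }F}\frac{\hom(B,G)}{|G|}.$$
We also have $\hom(F,G)=\sum_\pi\mathrm{inj}(F/\pi,G)$, where $\pi$ ranges over the partitions of $V(F)$ into independent sets and parallel edges are merged.

Let $F$ have fewer than $N$ edges, and use induction on $|F|$. Proper quotients contribute no difference, so $\Delta\hom(F)=\Delta\mathrm{inj}(F)$. The right side vanishes if $F$ is a block. Otherwise, the left side vanishes by the product formula.

Now let $F$ be connected with $N$ edges. Then
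$$\Delta\hom(F)=\sum_{\pi:\ F/\pi\text{ has }N\text{ edges}}\Delta\mathrm{inj}(F/\pi),$$
and the left side is zero if $F$ has a cut node. By induction on $|F|$, these equations express every $\Delta\mathrm{inj}(F)$ linearly through $\Delta\mathrm{sub}$ on blocks with $N$ edges. For such a block $B$, they give $\Delta\hom(B)=|\mathrm{Aut}(B)|\,\Delta\mathrm{sub}(B)$ plus terms from blocks with fewer nodes. The map is therefore triangular and invertible. ∎
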